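# One Round Is Enough: A Spectral Transport View of Cold-Start Active Learning for Many-Output Lipschitz Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Cold-Start Active Learning** (CSAL) commits to all $b$ queries before seeing a label. The minimax argument for geometric selection compares it only with other deterministic selectors, which leaves open how much randomization and interaction could gain. We answer this question for noiseless Hilbert-valued Lipschitz tasks under squared loss and any known, compactly supported input distribution. First, we determine the randomized minimax risk up to a universal constant, **at exactly the same budget**, on every compact metric space. It is the largest eigenvalue tail of a Lipschitz embedding, and one round of queries attains it. Second, on a finite pool, the one-round and fully interactive minimax risks are **equal**. Third, for features in a Hilbert space, optimal quantization with nearest-neighbor prediction loses at most a factor $O(\log b)$, and this order is sharp. Finally, on a pool, the eigenvalue tail is the value of a self-transport program, and semidefinite programming yields a selector within a constant factor of optimal. On a pool of $n$ points, the conclusions hold up to constants once the task has $\log n$ outputs.

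## I. Introduction

A cold-start selector sees only the geometry of the unlabeled data. Zhu et al. (2026) describe typicality, coverage and diversity methods as instances of one transport program. They support this view with a minimax theorem: for deterministic selection and scalar Lipschitz tasks, the risk at budget $b$ is governed by the quantization error. Their algorithm sets its entropic temperature from this error, using a multiplier calibrated on a labeled dataset.

That theorem does not say what starting cold costs. Its hard task is the distance to the selected set, which an adversary cannot construct when the set is random. It also makes no comparison with randomized warm-start learners, whose queries depend on earlier answers.

The budget in such a comparison matters. General sampling theorems reach a constant-factor error only by taking a constant factor more samples. In CSAL, the budget is often close to the number of clusters, and there a single extra query can reduce the risk by an arbitrarily large factor. A guarantee with $2b$ labels may therefore say nothing about $b$ labels.

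We solve the problem at the exact budget for noiseless Lipschitz tasks with many outputs. This models dense annotations, soft labels over many classes, and one selection shared by many tasks. The contributions are as follows.

1. On every compact metric probability space, we characterize the minimax risk for Hilbert-valued tasks up to a universal constant, with no extra queries (Theorem 1).
2. On a finite pool, we show that interaction gives no gain for Hilbert-valued tasks. With $q$ outputs and $n$ points, the gain tends to one as $q/\log n\to\infty$ (Theorem 2).
3. For Hilbert features and Hilbert-valued tasks, we show that the largest possible loss of optimal quantization is $\Theta(\log b)$, whatever the dimension (Theorem 3).
4. On a pool, we give a transport formula for the resolution and construct a selector that attains it up to a constant, with no calibration on labels (Theorem 4).

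## II. Related Work

**Cold-Start Active Learning.** Core-set selection (Sener and Savarese 2018), TypiClust (Hacohen et al. 2022), ProbCover (Yehuda et al. 2022) and ActiveFT (Xie et al. 2023) choose geometric representatives. We take the noiseless Lipschitz model from Zhu et al. (2026) and enlarge both the output space and the class of competing procedures.

**Learning Lipschitz Maps.** Bizeul and Klartag (2025) study scalar regression under log-concave laws, and Adcock et al. (2025) bound minimax risks for Lipschitz operators. The closest result is due to Liu (2026). For Gaussian and uniform product laws with polynomially decaying variances, Liu finds sharp nonadaptive rates in every output dimension, also with noise. For Hilbert-valued outputs, the deterministic and randomized squared risks there differ by a factor of order $\log b$. Adaptive queries and general laws are left open. In the noiseless setting, Theorem 3 shows that no compactly supported law on a Hilbert space has a larger gap, even with adaptive queries.

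**Sampling and Column Selection.** The best $b$ columns of a matrix approximate it within a factor $b+1$ of the best rank-$b$ squared error, and this factor is sharp (Deshpande et al. 2006). Constant factors are available with oversampling (Guruswami and Sinop 2012; Dolbeault and Chkifa 2023; see Krieg and Ullrich 2026). Theorem 1 removes the oversampling when the benchmark is the worst Lipschitz embedding.

**Sources of the Techniques.** Gaussian priors and their insensitivity to adaptive queries are classical (Traub et al. 1988; Heinrich 1992). Liu (2026) also uses random linear images of a feature map. Theorem 2 combines this method with the minimax theorem.

For $b=1$, our transport formula is the duality between fastest mixing and maximum variance unfolding (Sun et al. 2006). Kwok et al. (2022) study higher reweighted eigenvalues. Our nets use the radii of Mettu and Plaxton (2003) and the interpolation between two solutions of Jain and Vazirani (2001). Embeddings that keep points away from spans go back to Feige (2000), and we glue scales as in Krauthgamer et al. (2005). The ellipsoid step follows Carr and Vempala (2002). The main new ingredient is the capacity inequality of Lemma C.3.

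## III. Preliminaries

**Roadmap.** We define three minimax risks and then the spectral quantities that control them.

**Problem setup.** Let $(X,d)$ be a compact metric space, and let $P$ be a known probability measure with support $X$. We call $X$ a *pool* if it has finitely many points, $n$ in number. We speak of *Hilbert features* if $X$ is a subset of a Hilbert space with the norm distance. Throughout, $1\le b<|X|$, since otherwise the risks vanish. Logarithms are natural unless a base is shown.

A task is a $1$-Lipschitz map $F:X\to\mathbb R^q$, where $\mathbb R^\infty=\ell_2$. A query at $x\in X$ returns $F(x)$. A measurable procedure makes at most $b$ queries and returns $\widehat F$. Its risk is
$$
\sup_F\ \mathbb E\int|\widehat F-F|^2\,dP ,
$$
where the expectation is over the randomness of the procedure. We denote the infimum of the risk by

- $\mathcal R_b^{\rm det}(q)$ over deterministic one-round procedures;
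- $\mathcal R_b^{\rm cold}(q)$ over randomized one-round procedures;
- $\mathcal R_b^{\rm warm}(q)$ over randomized procedures whose queries may depend on earlier answers.

**Geometric resolution.** Put
$$
M_b:=\min_{S\subseteq X,\ 1\le|S|\le b}\int d(x,S)^2\,dP .
$$
Nearest-neighbor prediction and the two tasks $\pm d(\cdot,S)e_1$ show that $\mathcal R_b^{\rm det}(q)=M_b$. On the unit sphere, $M_b$ lies between $2m_P(b)$ and $4m_P(b)$, where $m_P(b)$ is the resolution of Zhu et al.

**Spectral resolution.** An *embedding* is a Lipschitz map $\Phi$ from $X$ to a Hilbert space. It need not be injective. Let $K_\Phi$ be the operator on $L^2(P)$ with kernel $\langle\Phi(x),\Phi(y)\rangle$, and let $\lambda_1(\Phi)\ge\lambda_2(\Phi)\ge\cdots$ be its eigenvalues. Its nonzero eigenvalues are those of $\int\Phi\otimes\Phi\,dP$. Write
$$
\operatorname{tail}_k(\Phi):=\sum_{i>k}\lambda_i(\Phi)=\min_{\dim E\le k}\int\operatorname{dist}(\Phi(x),E)^2\,dP,
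$$
$$
\mathcal E(\Phi,S):=\int\operatorname{dist}\big(\Phi(x),\operatorname{span}\Phi(S)\big)^2\,dP .
$$
Taking suprema over all $1$-Lipschitz embeddings, define
$$
T_b:=\sup_\Phi\operatorname{tail}_b(\Phi),\qquad
V_b:=\sup_\Phi\inf_{|S|\le b}\mathcal E(\Phi,S).
$$
The definitions give $T_b\le V_b\le M_b$. We write $\kappa:=10^9$ and make no attempt to optimize this constant.

## IV. The Minimax Resolution of Cold Start

**Roadmap.** We first identify the minimax risk. We then measure the value of interaction and the loss of quantization. All proofs are in the appendix.

**Theorem 1 (Minimax resolution at the exact budget).** *For every compact metric probability space and every budget $b$,*
$$
T_b\le\mathcal R_b^{\rm warm}(\infty)\le\mathcal R_b^{\rm cold}(\infty)\le V_b\le\kappa\,T_b .
$$
*The bound $\mathcal R_b^{\rm cold}(q)\le V_b$ holds for every $q$.*

The last inequality in the display is the main result. It fails for a single embedding, where column selection can lose a factor $b+1$. It holds for the supremum because Lipschitz embeddings can be composed with nonlinear maps.

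The proof divides the budget in two. Separated clusters receive one query each, and a bump function shows that each light cluster also uses up one eigenvalue in the lower bound. Away from these clusters, multiplication by a Gibbs kernel splits every large eigenvalue into several. The remaining queries therefore outnumber the remaining large eigenvalues by a factor of two, which is the oversampling that column selection needs.

**Theorem 2 (Value of interaction on a pool).** *On a pool of $n$ points,*
$$
\mathcal R_b^{\rm warm}(\infty)=\mathcal R_b^{\rm cold}(\infty)=V_b .
$$
*For finite $q$,*
$$
\frac{V_b}{\rho(n,q)}\le\mathcal R_b^{\rm warm}(q)\le\mathcal R_b^{\rm cold}(q)\le V_b,
\qquad
\rho(n,q):=\Big(1+\frac1{\sqrt q}\Big)\Big(1+\sqrt{\frac{2\log(6qn^2)}{q}}\Big)^2 .
$$

Here $\rho(n,q)=O(1+(\log n)/q)$, and $\rho(n,q)\to1$ as $q/\log n\to\infty$. In particular, both risks are $\Theta(T_b)$ when $q\ge\log n$.

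**Theorem 3 (Sharp price of quantization).** *For every compactly supported $P$ on a Hilbert space and every $b$,*
$$
M_b\le\kappa\log(3b)\,T_b .
$$
*For every $b$, some pool on a unit sphere has $M_b\ge1/2$ and $T_b\le13/\log(2b)$.*

By Theorem 1, the largest ratio $\mathcal R_b^{\rm det}(\infty)/\mathcal R_b^{\rm warm}(\infty)$ over Hilbert features is thus of order $\log(2b)$. The upper bound assumes no density, intrinsic dimension or quantization rate.

## V. Spectral Transport Selection

We now restrict attention to pools. We express $T_b$ as a transport cost and then construct the selector.

**Self-Transport Program.** Let $C(x,y):=d(x,y)^2/2$, which is the cosine cost on the unit sphere. Let $\Pi_{\rm sym}$ be the set of symmetric couplings of $P$ with itself. For $\pi\in\Pi_{\rm sym}$, let $0=\gamma_1(\pi)\le\cdots\le\gamma_n(\pi)$ be the eigenvalues on $L^2(P)$ of the quadratic form
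$$
f\mapsto\tfrac12\sum_{x,y}\pi(x,y)\big(f(x)-f(y)\big)^2 .
$$
Let $d_{\min}$ be the smallest positive distance and $p_{\min}$ the smallest point mass. Put $\Delta:=\operatorname{diam}(X)/(d_{\min}p_{\min})$.

**Theorem 4 (Transport formula and selector).** *On every pool,*
$$
T_b=\min\Big\{t\,\langle\pi,C\rangle:\ \pi\in\Pi_{\rm sym},\ t\ge0,\ \sum_{i=1}^n\big(1-t\gamma_i(\pi)\big)_+\le b\Big\}.\tag{1}
$$
*Algorithm 1 makes at most $b$ queries in one round and has risk at most $2\kappa T_b$ for every $q$. It solves two semidefinite programs of size $\operatorname{poly}(n,\log\Delta)$ and uses $\operatorname{poly}(n,\log\Delta)$ further real arithmetic operations, including square roots.*

The constraint in (1) is a soft count of the directions that the plan fails to mix. Each such direction costs one label. The scale $t$ is set by the budget.

**Algorithm.** An *affine rule* $\mathsf r$ consists of a nonempty set $S$ with $|S|\le b$ and bounded measurable weights $w_s(x)$ with $\sum_{s\in S}w_s(x)=1$. It predicts $\sum_s w_s(x)F(s)$.

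Fix $x_0\in X$. Let $\mathcal K$ be the set of Gram kernels of $1$-Lipschitz embeddings with $\Phi(x_0)=0$. The squared error of $\mathsf r$ on $F$ depends only on the Gram kernel $K\in\mathcal K$ of $F-F(x_0)$. We denote it by $\ell(K,\mathsf r)$. It is linear in $K$ and nonnegative on $\mathcal K$. These definitions also apply to compact $X$.

> **Algorithm 1: Spectral Transport Selection**
>
> **Input:** a pool $(X,d,P)$ and a budget $b$.
>
> 1. Compute $T_b$ from (1).
> 2. Run the ellipsoid method on $\mathcal K$. At each center $K\in\mathcal K$, use Proposition D.1 to build an affine rule $\mathsf r$ with $\ell(K,\mathsf r)\le\kappa T_b$. Store it and keep the half-space $\ell(\cdot,\mathsf r)\ge\ell(K,\mathsf r)$.
> 3. Find the mixture of stored rules with the smallest worst-case loss over $\mathcal K$.
> 4. Draw one rule from this mixture, query its set, and return its prediction.

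## VI. Discussion

The lower bounds need many outputs. For scalar tasks on the uniform sphere $\mathbb S^{D-1}$, one random query has risk at most $2/(D-1)$ by the Poincaré inequality, whereas $M_1=2$. For scalar tasks on a pool, Theorems 1 and 2 determine the risk only within a factor $O(\log n)$.

The results concern noiseless labels and squared loss. They do not analyze the decoder of Zhu et al. or a linear probe trained on hard labels. Algorithm 1 establishes tractability, and we make no empirical claim for it.

## VII. Conclusion

For noiseless Hilbert-valued Lipschitz tasks on a compact space, a single spectral quantity determines the minimax risk at every budget, up to a universal constant. On a pool, this quantity is a transport cost and starting cold costs nothing. With Hilbert features, optimal geometric selection loses at most a logarithm of the budget, and some pools force that loss.

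---

# Appendix

## A. Overview and Logical Dependencies

| Result | Setting | Depends on |
|---|---|---|
| Theorem 1 | Compact metric space | Lemmas B.1 and B.2, Proposition D.1 |
| Theorem 2 | Pool | Lemmas B.1 and B.2 |
| Theorem 3 | Hilbert features | Lemmas C.1–C.4 |
| Theorem 4 | Pool | Duality, Proposition D.1 |

Besides textbook facts, we use two published results.

**Minimax theorem** (Fan 1953). Suppose a payoff on a product of two convex sets is affine in each variable. If one set is compact and the payoff is continuous in that variable, then the infimum and supremum may be exchanged.

**Column selection** (Guruswami and Sinop 2012). Let $j\ge k$. Every real matrix has at most $j$ columns whose span gives squared Frobenius error at most $\frac{j+1}{j+1-k}$ times the best rank-$k$ squared error. They can be found deterministically with polynomially many arithmetic operations.

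Applying this to the columns $\sqrt{P(x)}\,\Phi(x)$ gives, for $j\ge0$,
$$
\inf_{|S|\le j}\mathcal E(\Phi,S)\le2\operatorname{tail}_{\lfloor j/2\rfloor}(\Phi).\tag{A.1}
$$
The case $j\le1$ is trivial. The bound extends to compact $X$ by moving $P$ onto a finite $\delta$-net. This changes $\mathcal E(\Phi,S)^{1/2}$ and $\operatorname{tail}_k(\Phi)^{1/2}$ by at most $\delta\operatorname{Lip}(\Phi)$, uniformly in $S$.

## B. Proof of Theorem 2

The two lemmas in this section hold on every compact $X$.

**Lemma B.1 (Upper reduction).** *For every $q$, $\mathcal R_b^{\rm cold}(q)\le V_b$.*

*Proof.* The set $\mathcal K$ consists of the positive semidefinite kernels satisfying
$$
K(x_0,x_0)=0,\qquad K(x,x)+K(y,y)-2K(x,y)\le d(x,y)^2 .
$$
It is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. Each $\ell(\cdot,\mathsf r)$ is continuous. The minimax theorem, applied to finite mixtures of affine rules, gives
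$$
\mathcal R_b^{\rm cold}(q)\le\sup_{K\in\mathcal K}\inf_{\mathsf r}\ell(K,\mathsf r).
$$
Fix $K$ and a corresponding embedding $\Phi$. For any nonempty $S$, least-squares weights give a rule with loss $\int\operatorname{dist}(\Phi(x),\operatorname{aff}\Phi(S))^2dP$.

It remains to pass from affine hulls to spans. For $a>0$, the embedding $\Phi_a:=(\Phi,a)$ is $1$-Lipschitz. Given real weights $w_s$ with sum $u$, add $1-u$ to one of them. The weights now sum to one. Since $|\Phi|\le\operatorname{diam}X$, the resulting error at $x$ is at most
$$
\Big|\Phi(x)-\sum_sw_s\Phi(s)\Big|+|1-u|\operatorname{diam}X
\le\sqrt{1+\frac{(\operatorname{diam}X)^2}{a^2}}\ \Big|\Phi_a(x)-\sum_sw_s\Phi_a(s)\Big| .
$$
Hence $\inf_{\mathsf r}\ell(K,\mathsf r)\le(1+(\operatorname{diam}X)^2/a^2)V_b$. Let $a\to\infty$. ∎

**Lemma B.2 (Lower reduction).** *Let $\Phi:X\to\mathbb R^p$ be an embedding and put $v:=\inf_{|S|\le b}\mathcal E(\Phi,S)$. Let $G$ be a standard Gaussian $q\times p$ matrix. If $G\Phi$ is $\sigma$-Lipschitz with probability at least $1-\delta$, then*
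$$
\mathcal R_b^{\rm warm}(q)\ge(1-\sqrt{3\delta})\,qv/\sigma^2 .
$$

*Proof.* Run any procedure on $F:=G\Phi/\sigma$. If the answers become inconsistent with every task, let it stop and return zero. We may assume that its output is square integrable.

Condition on the random seed and the transcript. Let $S$ be the queried set and $E:=\operatorname{span}\Phi(S)$. Each query is determined by the seed and earlier answers, and it reveals $G$ on at most one new direction. By induction, the restriction of $G$ to $E^\perp$ is conditionally standard Gaussian. Thus the loss $Y:=\int|F-\widehat F|^2dP$ has conditional mean
$$
m\ge q\,\mathcal E(\Phi,S)/\sigma^2\ge qv/\sigma^2 .
$$

Each coordinate $\zeta$ of $F(x)-\widehat F(x)$ is conditionally Gaussian, so $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. By Minkowski's inequality, the conditional second moment of $Y$ is at most $3m^2$.

Let $\mathcal G$ be the event that $F$ is $1$-Lipschitz, and let $\delta'$ be its conditional failure probability. By Cauchy–Schwarz, the conditional mean of $Y\mathbf 1_{\mathcal G}$ is at least
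$$
(1-\sqrt{3\delta'})_+\,m\ge(1-\sqrt{3\delta'})\,qv/\sigma^2 .
$$
Take expectations and use $\mathbb E\sqrt{\delta'}\le\sqrt\delta$. The worst-case risk is at least $\mathbb E[Y\mathbf 1_{\mathcal G}]$, which proves the claim. ∎

For fixed $p$, we have $\|G\|^2/q\to1$ in probability as $q\to\infty$. The risks are nondecreasing in $q$. Hence every finite-dimensional $1$-Lipschitz embedding satisfies
$$
\mathcal R_b^{\rm warm}(\infty)\ge\inf_{|S|\le b}\mathcal E(\Phi,S).\tag{B.1}
$$

*Proof of Theorem 2.* On a pool every embedding is finite-dimensional. Lemma B.1 and (B.1) therefore give the identity.

For finite $q$, Gaussian concentration gives $\Pr(|Ge|>\sqrt q+u)\le e^{-u^2/2}$ for every unit vector $e$. Take $u^2=2\log(6qn^2)$ and a union bound over the at most $n^2/2$ pairs of points. Lemma B.2 then applies to every $1$-Lipschitz $\Phi$, with $\sigma=\sqrt q+u$ and $\delta=1/(12q)$. Finally, $1-\frac1{2\sqrt q}\ge(1+q^{-1/2})^{-1}$. ∎

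## C. Nets and the Capacity Inequality

In this section $X$ is a compact subset of a Hilbert space with $|X|>b$, and $T$ is any number with $T\ge T_b$. Thus every embedding satisfies
$$
\operatorname{tail}_b(\Phi)\le\operatorname{Lip}(\Phi)^2\,T.\tag{C.1}
$$
We use the following fact several times. A direct sum of $\Lambda$-Lipschitz maps that are nonzero on disjoint sets is $\sqrt2\Lambda$-Lipschitz, because at most two summands are nonzero at a given pair of points.

### C.1 Nets of prescribed size

Let $B(x,u)$ denote the closed ball in $X$. For $z>0$, define
$$
r_z(x):=\min\{u\ge0:\ u^2P(B(x,u))\ge z\}.
$$
The minimum exists by right continuity. Inclusion of balls shows that $r_z$ is $1$-Lipschitz. The definition also gives $\sqrt z\le r_z\le r_{2z}\le\sqrt2\,r_z$ and
$$
P\big(B(x,r_z(x))\big)\ge\frac z{r_z(x)^2},\qquad
P\big(B(x,u)\big)\le\frac z{r_z(x)^2}\quad\text{for }u<r_z(x).\tag{C.2}
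$$
A finite set $A\subseteq X$ is a *$z$-net* if
$$
|s-s'|\ge8\max\{r_z(s),r_z(s')\}\quad\text{for distinct }s,s'\in A,
$$
and $d(x,A)\le23\,r_z(x)$ for all $x\in X$.

**Lemma C.1 (Prescribed slack).** *For every $\theta\ge0$, there are $z>0$ and a $z$-net $A$ such that $j:=b-|A|$ is nonnegative and*
$$
jz\le\theta<2(j+1)z .
$$

*Proof.* Build $A_z$ greedily. Among the points $x$ with $|x-s|\ge8r_z(x)$ for every selected $s$, select one minimizing $r_z$. The eligible set is compact, and the process ends because $r_z\ge\sqrt z$.

The selected radii are nondecreasing, so $A_z$ has the separation property. Moreover, every $x$ has some $s\in A_z$ with $r_z(s)\le r_z(x)$ and $|x-s|<8r_z(x)$.

Put $f(z):=|A_z|+\lfloor\theta/z\rfloor$. For large $z$, $f(z)=1$. As $z\downarrow0$, compactness and full support give $\sup r_z\to0$. Since $|X|>b$, we then have $|A_z|>b$. Repeated halving therefore finds $z$ with
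$$
f(2z)\le b<f(z).
$$

For each $s\in A_{2z}$, choose a point of $A_z$ within distance $8r_z(s)$. Call the resulting set $A^0$. Then
$$
d(x,A^0)\le16\,r_{2z}(x)\le23\,r_z(x),
$$
$$
|A^0|\le a:=\min\{|A_z|,\ b-\lfloor\theta/(2z)\rfloor\}.
$$
Any $A$ with $A^0\subseteq A\subseteq A_z$ and $|A|=a$ is a $z$-net. Since $f(z)>b$, it satisfies $\lfloor\theta/(2z)\rfloor\le j\le\lfloor\theta/z\rfloor$. ∎

Fix such $z$, $A$ and $j$. Write $r:=r_z$ and $r_s:=r(s)$. The open balls of radius $4r_s$ about the points $s\in A$ are disjoint. Define
$$
I_s:=B(s,3r_s),\qquad u_s(x):=(2r_s-|x-s|)_+,\qquad h_s(x):=(4r_s-|x-s|)_+ .
$$
By (C.2), both $u_s$ and $h_s$ have squared $L^2(P)$ norm at least $z$.

Call $s$ *light* if $\int_{I_s}r^2\,dP\le512z$, and *heavy* otherwise. Let $\nu$ be the number of heavy centers and put $k:=j+\nu$. There are exactly $b-k$ light centers.

For light $s$, let $c_s$ minimize $\int_{I_s}|x-c|^2dP$ over $c\in I_s$, and let $v_s$ be the minimum. Finally, put
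$$
A':=\{c_s:s\text{ light}\}\cup\{s:s\text{ heavy}\},\qquad O:=X\setminus\bigcup_{s\text{ light}}I_s,
$$
$$
\chi(x):=\min\Big\{\frac{r(x)}4,\ \min_{s\text{ light}}(|x-s|-2r_s)_+\Big\}.
$$
We claim that
$$
\chi=r/4\quad\text{and}\quad d(\cdot,A')\le184\,\chi\qquad\text{on }O.\tag{C.3}
$$
Let $x\in O$ and let $s$ be light, so that $|x-s|>3r_s$. Then
$$
\frac{r(x)}4\le\frac{r_s+|x-s|}4\le\frac{|x-s|}3\le|x-s|-2r_s ,
$$
which proves the first assertion. Also $|x-c_s|\le2|x-s|$. Hence $d(x,A')\le2d(x,A)\le46r(x)$, which proves the second.

### C.2 The error inside light balls

**Lemma C.2 (Local variance).** *With $m_0:=512\cdot23^2$,*
$$
\sum_{s\text{ light}}v_s\le2m_0\,(290\,T+zk).
$$

*Proof.* Let $s$ be light. On $I_s$, separation gives $|x-s|=d(x,A)\le23r(x)$. Hence $v_s\le m_0z$. Define
$$
\mu_s:=\frac{\int h_s(x)^2\,x\,dP}{\int h_s^2\,dP},\qquad
g_s(x):=\frac{h_s(x)\,(x-\mu_s)}{r_s}.
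$$
Then $\int h_sg_s\,dP=0$. We have $h_s\le4r_s$, and $|x-\mu_s|\le8r_s$ wherever $h_s(x)>0$. Thus $g_s$ is $12$-Lipschitz. Since $h_s\ge r_s$ on $I_s$,
$$
\int|g_s|^2dP\ge\int_{I_s}|x-\mu_s|^2dP\ge\frac{v_s}2 .
$$
For the last inequality, a center drawn from $P$ conditioned on $I_s$ costs, on average, twice as much as the mean of $I_s$.

Scale $h_s$ down to squared norm $z$, and scale $g_s$ down to squared norm $v_s/(2m_0)\le z$. Let $\Phi$ be the direct sum of these maps over all light $s$. Then $\operatorname{Lip}(\Phi)^2\le2(1+144)=290$.

The operators of the summands have mutually orthogonal ranges in $L^2(P)$, and each has trace at most $z$. Hence $\|K_\Phi\|\le z$. By (C.1),
$$
290\,T\ge\operatorname{tr}K_\Phi-bz=\sum_{s\text{ light}}\frac{v_s}{2m_0}-zk .\qquad∎
$$

### C.3 The capacity outside light balls

Call an embedding $W$ *admissible* if it is $1$-Lipschitz, satisfies $|W|\le r/4$, and vanishes on $B(s,2r_s)$ for every light $s$. The scalar map $\chi$ is admissible.

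**Lemma C.3 (Capacity inequality).** *Let $W$ be admissible, let $\Gamma\ge1$, and put $\eta:=e^{-\Gamma}\|K_W\|_{\rm HS}$. Then*
$$
\operatorname{tr}K_W\le18\,\Gamma\,T+zk+\min\Big\{\sqrt b\,\eta,\ \frac{\eta^2}{2z}\Big\}.
$$

*Proof.* **Step 1: a Gibbs kernel with local temperature.** Gaussian kernels on a Hilbert space are positive semidefinite. For each $i\in\mathbb Z$, we may therefore choose unit vectors $\varphi_i(x)$ with
$$
\langle\varphi_i(x),\varphi_i(y)\rangle=\exp\big(-16\,\Gamma\,|x-y|^2/4^i\big).
$$
Let $\xi_i(u):=\cos\big(\frac\pi2(\log_2u-i)\big)$ when $|\log_2u-i|\le1$, and let $\xi_i(u):=0$ otherwise. Then $\sum_i\xi_i^2=1$, and the curve $u\mapsto(\xi_i(u))_i$ has speed at most $3/u$. Define the unit vector
$$
\psi(x):=\bigoplus_i\xi_i(r(x))\,\varphi_i(x).
$$
An index $i$ contributes at $x$ only if $r(x)/2<2^i<2r(x)$.

Fix $x,y$ with $r(x)\le r(y)$. Then
$$
\begin{aligned}
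|\psi(x)-\psi(y)|^2
&=\sum_i\big(\xi_i(r(x))-\xi_i(r(y))\big)^2+\sum_i\xi_i(r(x))\,\xi_i(r(y))\,|\varphi_i(x)-\varphi_i(y)|^2\\
&\le(9+128\,\Gamma)\frac{|x-y|^2}{r(x)^2}\le144\,\Gamma\,\frac{|x-y|^2}{r(x)^2}.
\end{aligned}
$$
Put $\Psi:=W\otimes\psi$. Then $|\Psi|=|W|$, and
$$
|\Psi(x)-\Psi(y)|\le|W(x)|\,|\psi(x)-\psi(y)|+|W(x)-W(y)|\le4\sqrt\Gamma\,|x-y| .
$$

**Step 2: near and far pairs.** Call $(x,y)$ *near* if $|x-y|\le\frac12\min\{r(x),r(y)\}$, and *far* otherwise. Split the kernel accordingly as $K_\Psi=K_{\rm near}+K_{\rm far}$.

For a near pair, $r(y)\le\frac32r(x)$, so $|K_\Psi(x,y)|\le\frac3{32}r(x)^2$. By (C.2), every row of $|K_{\rm near}|$ integrates to at most $3z/32$. The Schur test gives $\|K_{\rm near}\|\le z/2$.

For a far pair, every index contributing at both points has $2^i<4|x-y|$. Hence $0\le\langle\psi(x),\psi(y)\rangle\le e^{-\Gamma}$, and so $\|K_{\rm far}\|_{\rm HS}\le\eta$.

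Let $\tau_i$ be the singular values of $K_{\rm far}$, so that $\sum_i\tau_i^2\le\eta^2$. Weyl's inequality gives $\lambda_i(\Psi)\le z/2+\tau_i$. Since $(\tau-z/2)_+\le\min\{\tau,\tau^2/(2z)\}$, we obtain
$$
\sum_{i\le b}\big(\lambda_i(\Psi)-z\big)_+\le\min\Big\{\sqrt b\,\eta,\ \frac{\eta^2}{2z}\Big\}=:e_0 .
$$

**Step 3: one eigenvalue for each light center.** Scale each light bump $u_s$ down to squared norm $z$. Let $\Phi$ be the direct sum of these bumps and $\Psi$. Then $\operatorname{Lip}(\Phi)^2\le2+16\Gamma\le18\Gamma$.

All the summands are nonzero on disjoint sets. The nonzero spectrum of $K_\Phi$ therefore consists of that of $K_\Psi$ and $b-k$ copies of $z$. Its trace is $(b-k)z+\operatorname{tr}K_W$, and its $b$ largest eigenvalues sum to at most $bz+e_0$. Now (C.1) gives
$$
18\,\Gamma\,T\ge\operatorname{tr}K_W-zk-e_0 .\qquad∎
$$

**Lemma C.4 (Capped trace).** *We have $zk\le6T+2zj$. Moreover, every admissible $Z$ satisfies*
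$$
\sum_i\min\{\lambda_i(Z),16z\}\le84\,T+4zj .
$$

*Proof.* Apply to $Z$ a linear contraction, diagonal in the eigenbasis of $\int Z\otimes Z\,dP$, so that the resulting map $W$ has eigenvalues $\min\{\lambda_i(Z),16z\}$. The map $W$ is admissible, and $\|K_W\|_{\rm HS}^2\le16z\operatorname{tr}K_W$.

Take $\Gamma=2$. Then $\eta^2/(2z)\le8e^{-4}\operatorname{tr}K_W\le\frac12\operatorname{tr}K_W$. Lemma C.3 gives
$$
\sum_i\min\{\lambda_i(Z),16z\}\le72\,T+2zk.\tag{C.4}
$$

To bound $k$, apply (C.4) to the direct sum of the functions $w_s:=\min\{r/4,h_s\}/\sqrt2$ over the heavy centers. This map is admissible. On $I_s$ we have $r/4\le r_s\le h_s$, so
$$
\int w_s^2\,dP\ge\frac1{32}\int_{I_s}r^2\,dP>16z .
$$
The supports are disjoint, so the map has $\nu$ eigenvalues above $16z$. Hence $16z\nu\le72T+2z(j+\nu)$. This gives $zk=z(j+\nu)\le6T+2zj$. Substituting into (C.4) proves the second claim. ∎

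If $\theta\le42T$, then $zj\le42T$ and $zk\le90T$. Lemma C.2 then yields
$$
\int_{X\setminus O}d(x,A')^2\,dP\le\sum_{s\text{ light}}v_s\le760\,m_0T\le2.2\cdot10^8\,T.\tag{C.5}
$$

## D. Proofs of Theorems 1 and 3

**Proposition D.1 (Affine reconstruction without oversampling).** *Let $X$ be a compact subset of a Hilbert space with $|X|>b$, and let $T\ge T_b$. Then*
$$
\inf_{1\le|S|\le b}\int\operatorname{dist}(x,\operatorname{aff}S)^2\,dP\le\kappa T .
$$
*On a pool, the construction below produces a set attaining this bound.*

*Proof.* **Step 1: the spare budget exceeds the number of large eigenvalues twice over.** Apply Lemma C.1 with $\theta=42T$. Then $zj\le42T$ and $84T<4(j+1)z$. By Lemma C.4, every admissible $Z$ satisfies
$$
\sum_i\min\{\lambda_i(Z),16z\}\le84T+4zj<8(j+1)z .
$$
Fewer than $(j+1)/2$ eigenvalues can therefore reach $16z$, which means at most $\lfloor j/2\rfloor$ of them. The cap does not affect the later eigenvalues. Hence
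$$
\operatorname{tail}_{\lfloor j/2\rfloor}(Z)\le84T+4zj\le252\,T.\tag{D.1}
$$

**Step 2: the residual agrees with an admissible map on $O$, up to scale.** Let $R(x)$ be $x$ minus its orthogonal projection onto $\operatorname{aff}A'$. Then $R$ is $1$-Lipschitz and $|R|\le d(\cdot,A')$.

Let $2Z(x)$ be the projection of $R(x)/184$ onto the centered ball of radius $\chi(x)$. This projection is $1$-Lipschitz in the vector and in the radius, so $Z$ is $1$-Lipschitz. Since $|Z|\le\chi$, the map $Z$ is admissible. By (C.3), $R=368\,Z$ on $O$.

Approximate $R$ by the best $\lfloor j/2\rfloor$-dimensional subspace for $Z$. Equations (C.5) and (D.1) give
$$
\operatorname{tail}_{\lfloor j/2\rfloor}(R)\le\int_{X\setminus O}|R|^2dP+368^2\cdot252\,T\le3\cdot10^8\,T .
$$

**Step 3: spend the spare budget.** By (A.1), the infimum of $\mathcal E(R,S')$ over $|S'|\le j$ is at most $6\cdot10^8\,T$. The set $S:=A'\cup S'$ has at most $b$ points, and
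$$
\operatorname{dist}(x,\operatorname{aff}S)=\operatorname{dist}\big(R(x),\operatorname{span}R(S')\big).\qquad∎
$$

*Proof of Theorem 1.* Let $\Phi$ be a $1$-Lipschitz embedding of the metric space $X$. Its truncations to finitely many coordinates are $1$-Lipschitz and converge to $\Phi$ in $L^2(P)$, so their tails converge to $\operatorname{tail}_b(\Phi)$. Applying (B.1) to the truncations gives $\mathcal R_b^{\rm warm}(\infty)\ge T_b$.

Lemma B.1 gives $\mathcal R_b^{\rm warm}(q)\le\mathcal R_b^{\rm cold}(q)\le V_b$.

For the last inequality, equip $\Phi(X)$ with the image of $P$. Every $1$-Lipschitz embedding of $\Phi(X)$ composes with $\Phi$ to give one of $X$. The spectral resolution of $\Phi(X)$ is thus at most $T:=T_b(X)$.

If $|\Phi(X)|\le b$, some $S$ has zero error. Otherwise, apply Proposition D.1 to $\Phi(X)$ and choose a preimage of each selected point. An affine hull lies in the span, so $\inf_S\mathcal E(\Phi,S)\le\kappa T_b$. Taking the supremum over $\Phi$ proves $V_b\le\kappa T_b$. ∎

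*Proof of Theorem 3.* **Upper bound.** Take $T=T_b$ and apply Lemma C.1 with $\theta=0$. Then $j=0$, and Lemma C.4 gives $zk\le6T$.

Apply Lemma C.3 to $W=\chi$ with $\Gamma=\log(3b)$. Since $\chi$ is scalar, $\|K_\chi\|_{\rm HS}=\operatorname{tr}K_\chi=\int\chi^2dP$. Thus $\sqrt b\,\eta\le\frac12\int\chi^2dP$, and
$$
\int\chi^2dP\le36\,\Gamma T+12\,T\le48\,\Gamma T .
$$
By (C.3) and (C.5),
$$
M_b\le\int d(x,A')^2dP\le2.2\cdot10^8\,T+184^2\cdot48\,\Gamma T\le\kappa\log(3b)\,T_b .
$$

**Sharpness.** Let $P$ be uniform on $\{\pm D^{-1/2}\}^D$, where $D:=\lceil8\log(2b)\rceil$. For each vertex $s$, Hoeffding's inequality gives
$$
P(|x-s|\le1)\le e^{-D/8}\le\frac1{2b}.
$$
A union bound yields $M_b\ge1/2$.

Adjacent vertices have squared distance $4/D$. Let $x^{(i)}$ be $x$ with coordinate $i$ flipped. The Fourier–Walsh coefficients of a $1$-Lipschitz embedding satisfy
$$
\sum_{J\subseteq[D]}|J|\,|\widehat\Phi(J)|^2=\frac14\sum_{i=1}^D\mathbb E\,|\Phi(x)-\Phi(x^{(i)})|^2\le1 .
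$$
Put $m:=\lfloor D/100\rfloor$. At most $b$ sets $J$ have $|J|\le m$. This is clear if $m=0$. Otherwise $D\ge100$, and their number is at most
$$
(100e)^{D/100}\le e^{0.06D}\le\tfrac12e^{(D-1)/8}\le b .
$$
Projecting onto the span of these coefficients gives
$$
T_b\le\frac1{m+1}\le\frac{100}D\le\frac{13}{\log(2b)}.\qquad∎
$$

## E. Proof of Theorem 4

**Step 1: duality.** Let $\mathcal F:=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le b\}$, a compact convex set of operators on $L^2(P)$. Ky Fan's formula gives
$$
\operatorname{tail}_b(\Phi)=\min_{Q\in\mathcal F}\operatorname{tr}\big((I-Q)K_\Phi\big).
$$
The Gram kernels of $1$-Lipschitz embeddings form a convex set. The minimax theorem yields
$$
T_b=\min_{Q\in\mathcal F}\ \sup_\Phi\ \operatorname{tr}\big((I-Q)K_\Phi\big).
$$

For nonnegative weights $w$ on unordered pairs, define $L_w$ by
$$
\langle f,L_wf\rangle_{L^2(P)}=\sum_{\{x,y\}}w_{xy}\big(f(x)-f(y)\big)^2 .
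$$
Then $\operatorname{tr}(L_wK_\Phi)=\sum_{\{x,y\}}w_{xy}|\Phi(x)-\Phi(y)|^2$. The inner supremum is a semidefinite program, and $\Phi(x)=d_{\min}e_x/2$ is strictly feasible for it. Strong duality gives
$$
T_b=\min\Big\{\sum_{\{x,y\}}w_{xy}\,d(x,y)^2:\ w\ge0,\ Q\in\mathcal F,\ L_w\succeq I-Q\Big\}.\tag{E.1}
$$
This is the first semidefinite program.

For a given $w$, a feasible $Q$ exists exactly when $\operatorname{tr}(I-L_w)_+\le b$. For sufficiency, take $Q=(I-L_w)_+$. For necessity, take the trace of $Q\succeq I-L_w$ on the positive eigenspace of $I-L_w$ and use $Q\succeq0$.

Every $w$ equals $t\pi$ off the diagonal for some $t\ge0$ and $\pi\in\Pi_{\rm sym}$: choose $t$ large and put the remaining mass on the diagonal. Conversely, every pair $(t,\pi)$ defines such a $w$. The cost is then $t\langle\pi,C\rangle$, and the eigenvalues of $L_w$ are $t\gamma_i(\pi)$. This proves (1).

**Step 2: one rule for one kernel.** Given $K\in\mathcal K$, factor it to obtain $\Phi$. Apply Proposition D.1 to $\Phi(X)$ with $T=T_b$, or select all of $\Phi(X)$ if it has at most $b$ points. Least-squares weights then give an affine rule with $\ell(K,\mathsf r)\le\kappa T_b$.

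The embedding $x\mapsto d_{\min}e_x/\sqrt2$ shows that $T_b\ge p_{\min}d_{\min}^2/2$. Also $T_b\le(\operatorname{diam}X)^2$. The halving in Lemma C.1 may start at $z=43(\operatorname{diam}X)^2$, and it has stopped once $z\le42T_b/b$. It thus examines $O(\log(n\Delta))$ scales. Each greedy net, the recentering and the column selection take polynomially many operations.

**Step 3: one mixture for all kernels.** Deleting the row and column of $x_0$ makes $\mathcal K$ a convex body in dimension $N=n(n-1)/2$. In the Frobenius norm, it lies in the centered ball of radius $n(\operatorname{diam}X)^2$. It contains the ball of radius $d_{\min}^2/4$ about $(d_{\min}^2/4)I$.

Run the ellipsoid method from the outer ball. At a center outside $\mathcal K$, cut with a violated constraint. At a center inside $\mathcal K$, cut as in Algorithm 1. This cut is nontrivial, since the embedding in Step 2 gives every rule positive loss. After $O(N^2\log(n\Delta))$ steps, the volume is below $2^{-N}\operatorname{vol}(\mathcal K)$.

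Suppose some $K^*\in\mathcal K$ had $\ell(K^*,\mathsf r)>2\kappa T_b$ for every stored rule $\mathsf r$. Losses are linear and nonnegative on $\mathcal K$. Every point of $\frac12(K^*+\mathcal K)$ would then lie in $\mathcal K$ and have loss above $\kappa T_b$ under every stored rule. No cut would remove any of these points. This set has volume $2^{-N}\operatorname{vol}(\mathcal K)$, a contradiction.

Hence
$$
\max_{K\in\mathcal K}\ \min_{\mathsf r\text{ stored}}\ell(K,\mathsf r)\le2\kappa T_b .
$$
By the minimax theorem, some mixture of the stored rules has loss at most $2\kappa T_b$ on all of $\mathcal K$. Dualizing the maximum over $\mathcal K$ expresses the best mixture as the second semidefinite program. Every task, in every output dimension, corresponds to a kernel in $\mathcal K$, so this mixture has risk at most $2\kappa T_b$. ∎
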